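# Online Bipartite Matching with Random Arrivals: Shortlists of Constant Length Are Nearly Optimal

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In online bipartite matching, each arriving vertex must commit to one neighbor. Under random arrivals, Mahdian and Yan showed that the ranking algorithm is 0.696-competitive, and it is known that no algorithm reaches 0.821. We show that almost all of the loss disappears if an arriving vertex may instead commit to a *shortlist* of constantly many neighbors, from which the matching is chosen at the end. For every $\varepsilon>0$, lists of length $K(\varepsilon)$ retain a $1-\varepsilon$ fraction of the optimum in expectation. This holds for all bipartite graphs and all positive edge weights, with no knowledge of the graph or of the number of arrivals. In adversarial order, no constant length beats $1-1/e$. On unweighted graphs our algorithm needs $O_\varepsilon(1)$ words per offline vertex, so it gives a one-pass $(1-\varepsilon)$-approximation for random vertex arrivals. Our bound on $K(\varepsilon)$ is of tower type, and we show that nearly exponential growth is necessary. We do not improve the ratio for lists of length one.

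The algorithm learns from a small prefix of the input, although the dual prices of a prefix can be very different from those of the whole graph. We show that the price statistics we need are bounded analytic functions of the sampling rate. They can therefore be extrapolated from the prefix to the whole graph.

**Keywords:** online matching, random arrivals, shortlists, streaming, extrapolation

## 1. INTRODUCTION

In the problem of Karp, Vazirani, and Vazirani [16], a set of girls is known in advance. Boys arrive one at a time with their edges, and each boy must be matched on arrival or lost. The ranking algorithm obtains a $1-1/e$ fraction of the optimum, and this is best possible when an adversary orders the boys.

A random order helps. Karande, Mehta, and Tripathi [15] and Mahdian and Yan [18] showed that ranking then beats $1-1/e$, the latter with a ratio of 0.696. The help appears to be limited, however. Ranking does not exceed 0.727 [15], and no online algorithm exceeds $1-e^{1-e}\approx0.8206$, even if the boys are drawn from a known distribution [6].

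An online algorithm has two tasks. Among the many edges of an arriving boy it must find the few that may matter, and among those it must choose one. To separate the two tasks, we let each boy irrevocably name at most $K$ of his edges when he arrives. At the end, the best matching among the named edges is formed. For $K=1$ this is online matching, with free disposal if the edges have weights.

We prove that under random arrivals the first task can be solved almost perfectly, while in adversarial order it accounts for the whole loss.

* **Random arrivals** (Theorem 5.3). For every $\varepsilon>0$ there are a constant $K$ and a polynomial-time algorithm whose lists have length at most $K$ and retain a $1-\varepsilon$ fraction of the maximum weight matching in expectation. The weights are arbitrary positive numbers. The algorithm knows only the set of girls in advance.
* **Adversarial arrivals** (Theorem 6.1). No constant $K$ gives a ratio above $1-1/e$, even without weights.
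* **Streaming** (Corollary 5.4). On unweighted graphs the algorithm uses $O_\varepsilon(1)$ words per girl. It thus finds a $(1-\varepsilon)$-approximate matching, in expectation, in one pass over random vertex arrivals.

To our knowledge, the best previous guarantee for unweighted random vertex arrivals was the 0.696 of ranking, both for constant lists and for near-linear memory. Kapralov [14] showed that in adversarial order, streaming algorithms with near-linear memory do no better than online algorithms. Our result separates the two models under random arrivals. As in [18], the guarantees extend to i.i.d. arrivals from an unknown distribution.

The result has two limitations. It leaves the optimal ratio for $K=1$ open, although it reduces that problem to boys of bounded degree (Corollary 5.5). Also, our $K$ is a tower of exponentials, of height $\mathrm{poly}(1/\varepsilon)$ in the unweighted case. Fast growth cannot be avoided: for arbitrarily small $\varepsilon$, length $2^{\Omega(1/(\varepsilon\log(1/\varepsilon)))}$ is necessary (Theorem 6.2).

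#### Our Technique.

The algorithm spends a small prefix of the input learning rules that turn a boy's edges into a list. Imagine applying the current rules to all future boys, and computing dual prices for the resulting sparse graph. If that graph lacks a good matching, then many optimal edges join a cheap boy to a cheap girl. We want a new rule that captures some edges of this kind.

The difficulty is that we cannot tell who is cheap. With unit capacities, one unseen rival can change a price completely, and a small sample misses nearly all rivals. We overcome this in two steps.

First, we estimate *how many* cheap boys a given large set contains. Approximate prices can be computed locally, and so the expected count in a sample is a bounded analytic function of the sampling rate. Its values at a few small rates approximately determine its value at rate one.

Second, we show that such counts are enough. Boys make proposals that are spread evenly over the girls. A girl who receives many proposals from cheap boys is retired, and the process is repeated without her. Few girls are expensive, so within a constant number of rounds many cheap boys must reach cheap girls. The counts become harder to estimate as the lists grow, but the progress made by a new set of rules does not shrink. A constant number of repetitions therefore suffices.

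#### Related Work.

Peng and Tang [20] study the reach of primal-dual analyses of ranking under random arrivals. Dütting, Feldman, and Molina [8] show that $1-e^{1-e}$ is the optimal online ratio for known distributions. Learning prices from a prefix is due to Devanur and Hayes [7], whose guarantee needs large budgets. The word "shortlist" comes from Agrawal, Shadravan, and Stein [1], who bound the total number of items kept in a secretary problem.

The closest result is that of Farhadi, Hajiaghayi, and Mahdavi [9]. Improving on Bernstein [5] and on Assadi and Behnezhad [2], they give a one-pass $(1-\varepsilon)$-approximation for weighted matching when the *edges* arrive in random order. Neither arrival model contains the other. A prefix of a random edge stream samples the neighborhood of every vertex, whereas our prefix shows no edge of any later boy. We also need an irrevocable choice of boundedly many edges at each arrival.

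Several of our ingredients have antecedents. Bernstein [5] learns from a prefix which later edges to keep. Local approximation of matching LPs is studied in [17], and locality is used to analyze stochastic matching sparsifiers in [4]. Extrapolating in the sampling rate goes back to Good and Toulmin [12], and Moitra and Saks [19] use complex analysis to recover a distribution from samples with erasures. We use degree trimming in the manner of Solomon [21] and the weight grouping of Gupta and Peng [13]. Our two impossibility results adapt the constructions of [14] and [2].

## 2. PRELIMINARIES

#### Setting.

Let $G=(L,R,E)$ be a bipartite graph with girls $L$, boys $R$, and positive edge weights $w_e$. Put $n=|R|$. Vertices have distinct names, which we use to break ties. The boys arrive in uniformly random order, each revealing his edges and their weights. The algorithm selects at most $K$ of these edges at once. We write $S$ for the graph of all selected edges.

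For a graph $H$, let $\mathrm{opt}(H)$ be the maximum weight of a matching, and let $H[A]$ be the subgraph induced by $L$ and a set $A$ of boys. We write $\mu$ for the maximum *cardinality* of a matching in $G$, and assume $\mu\ge1$. Norms are Euclidean, and $z_+=\max(z,0)$. A word holds one name or one number, and time is counted in arithmetic operations.

In Sections 3 and 4, all weights are at most 1 and $n$ is known. Section 5 removes both assumptions.

#### Samples.

The *population* is the set of boys who have not yet arrived. To take a *$\delta$-sample*, the algorithm draws a binomial random variable with parameters the population size and $\delta$, and reads that many arrivals. Conditioned on the past, each boy in the population joins the sample independently with probability $\delta$, and the sample arrives in uniformly random order.

#### Standard Facts.

By König's theorem, every subgraph of $G$ has a vertex cover of size at most $\mu$. A *price cover* of $H$ is a vector $c\ge0$ with $c_g+c_b\ge w_{gb}$ for every edge $gb$ of $H$. By Egerváry's theorem, the minimum sum of a price cover is $\mathrm{opt}(H)$.

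If a random set $A$ contains each element independently, the Efron–Stein inequality implies

$$\operatorname{Var} f(A)\le \mathrm E\sum_{b\in A}\big(f(A)-f(A\setminus\{b\})\big)^2. \tag{1}$$

Finally, suppose that $\Phi$ is concave, has a $\lambda$-Lipschitz gradient, and is maximized over $x\ge0$ at $x^*$. Then $r$ steps of projected gradient ascent from $0$, with step size $1/\lambda$, reach a value within $\lambda\|x^*\|^2/(2r)$ of the maximum [3, Theorem 3.1].

## 3. PRICES AND THEIR EXTRAPOLATION

In this section we define prices that are stable under small changes of the graph. We then approximate them locally and show how to count c[truncated: cheap] boys from a sample. Fix $\kappa\le1/2$ with $1/\kappa$ a positive integer. All graphs are subgraphs of $G$.

### 3.1 Regularized Prices

Let $D(H)$ be the minimum of the cost $\sum_v(c_v+\kappa c_v^2)$ over price covers of $H$, and let $c^H$ be the unique minimizer. Its entries are at most 1.

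For a vector $x\ge0$ on the edges of $H$, let $x(v)$ be its sum at vertex $v$, and define

$$c_v(x)=\frac{(x(v)-1)_+}{2\kappa},\qquad \Phi_H(x)=\sum_e w_ex_e-\frac1{4\kappa}\sum_v(x(v)-1)_+^2 .$$

Consider the Lagrangian $\sum_v(c_v+\kappa c_v^2)+\sum_{gb}x_{gb}(w_{gb}-c_g-c_b)$. Over $c\ge0$ it is minimized at $c(x)$, with value $\Phi_H(x)$. Its value at $c^H$ is at most $D(H)$. Strong convexity therefore gives

$$\Phi_H(x)+\kappa\|c(x)-c^H\|^2\le D(H). \tag{2}$$

By strong duality, some $x^*$ has $\Phi_H(x^*)=D(H)$. Then $c(x^*)=c^H$, so $x^*(v)\le1+2\kappa\le2$ for all $v$. Summing over a vertex cover, we get

$$\sum_e x^*_e\le2\mu,\qquad \|x^*\|^2\le4\mu. \tag{3}$$

**LEMMA 3.1.** *The following hold.*

*(a) $\sum_vc^H_v\le D(H)\le\mathrm{opt}(H)+\kappa\mu\le2\mu$.*

*(b) If $H\subseteq H'$, then $\kappa\|c^{H'}-c^H\|^2\le D(H')-D(H)$.*

*(c) If a random set $A$ omits each boy of $H$ with probability at most $p$, then $\mathrm E\,D(H[A])\ge D(H)-2p\mu$.*

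PROOF. A price cover of minimum sum has entries at most 1, so its cost is at most $(1+\kappa)\mathrm{opt}(H)$. Since $\mathrm{opt}(H)\le\mu$, this gives (a). Part (b) follows from strong convexity, because $c^{H'}$ is a price cover of $H$. For (c), restrict $x^*$ to $H[A]$. The quadratic penalty in $\Phi$ does not increase, and by (3) the linear term loses at most $2p\mu$ in expectation. □

### 3.2 Locality Property

**DEFINITION 3.2.** Let $F$ assign a subset $F(A)\subseteq A$ to every subset $A$ of a set $R_0$. We call $F$ *$J$-local* if:

1. For every $b$, some decision tree determines whether $b\in F(A)$ using queries of the form "is $b'\in A$?", and receives at most $J$ positive answers on each branch.
2. For every $A$ and $b'\in A$, the sets $F(A)$ and $F(A\setminus\{b'\})$ differ in at most $J$ elements.

The number of negative answers is not restricted. This is what allows girls of unbounded degree.

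**LEMMA 3.3.** *For all $k\ge1$ and $0<\tau\le1$, there are a number $J\le\exp(\mathrm{poly}(k/(\kappa\tau)))$ and a procedure with the following properties. Given a graph $H$ in which every boy has degree at most $k$, it computes prices $\tilde c(H)$ with*

$$\|\tilde c(H)-c^H\|^2\le\tau\mu .$$

*Moreover, for every such $H$ and every threshold $a$, the map $F(A)=\{b\in A:\tilde c_b(H[A])\le a\}$ is $J$-local.*

PROOF. Let $\Delta=\lceil24k/(\kappa\tau)\rceil$ and $r=\lceil8\Delta/(\kappa^2\tau)\rceil$. Form $H^\circ$ by keeping the $\Delta$ heaviest edges of each girl. Run $r$ steps of projected gradient ascent on $\Phi_{H^\circ}$ from $0$, with step size $\kappa/\Delta$. Output $\tilde c(H)=c(x)$ for the final iterate $x$.

*Accuracy.* Let $c=c^{H^\circ}$. For every girl $g$ who lost an edge, raise $c_g$ by the smallest price $c_b$ among her $\Delta$ remaining neighbors. A lost edge has weight at most $w_{gb}\le c_g+c_b$, so the result is a price cover of $H$. The total increase is at most $(k/\Delta)\sum_bc_b\le2k\mu/\Delta$, and the cost grows by at most three times this amount. By Lemma 3.1(b),

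$$\|c^H-c^{H^\circ}\|^2\le 6k\mu/(\kappa\Delta)\le\tau\mu/4 .$$

The graph $H^\circ$ has maximum degree at most $\Delta$, so the gradient of $\Phi_{H^\circ}$ is $(\Delta/\kappa)$-Lipschitz. The gradient bound, together with (2) and (3), gives

$$\|\tilde c(H)-c^{H^\circ}\|^2\le2\Delta\mu/(\kappa^2r)\le\tau\mu/4 .$$

The triangle inequality gives the stated accuracy.

*Locality.* A gradient step updates each edge using only the edges that meet it. Hence $\tilde c_b(H[A])$ is determined by the ball of radius $r$ around $b$ in $(H[A])^\circ$.

To explore this ball, first query $b$. For each discovered boy and each of his at most $k$ neighbors $g$ in $H$, query the neighbors of $g$ in decreasing order of weight, until $\Delta$ members of $A$ are found or the list ends. After $r$ repetitions the ball is known. The number of positive answers is at most $\sum_{j\le r}(k\Delta)^j\le\Delta^{2r+1}$.

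Removing one boy from $A$ deletes at most $k$ edges of $(H[A])^\circ$ and inserts at most $k$. The price of another boy can change only if he is within distance $r$ of an endpoint of such an edge, in one of the two graphs. So $F$ changes in at most $1+8k\Delta^{r+1}$ elements. Thus $J=\Delta^{2r+1}$ suffices. □

### 3.3 Extrapolation

As an illustration, suppose that a boy $b\in A$ is in $F(A)$ exactly when one particular rival is absent from $A$. A small sample containing $b$ nearly always places him in $F$, while the whole population does not. If each boy is omitted independently with probability $z$, then $\Pr[b\in F(A)]=z(1-z)$. Samples give access to this function only near $z=1$, but its values there determine the correct answer at $z=0$. The next lemma makes this work uniformly for all local maps.

**LEMMA 3.4.** *For all $J\ge1$ and $0<\delta,\tau\le1/2$, there is a number $B\le\exp(\mathrm{poly}(J/(\delta\tau)))$ with the following property. Let $F$ be $J$-local on $R_0$, and let $A$ be a $\delta$-sample of $R_0$. By evaluating $F$ on constantly many random subsets of $A$, one can compute numbers $\ell_b$, equal to zero outside $A$, such that every fixed set $Y\subseteq R_0$ satisfies*

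$$\Big|\mathrm E\sum_{b\in Y}\ell_b-|Y\cap F(R_0)|\Big|\le\tau|Y|,\qquad \operatorname{Var}\sum_{b\in Y}\ell_b\le B|Y| .$$

PROOF. Fix $b$, and assume that his decision tree never repeats a query. For a leaf $t$, let $u_t\le J$ and $v_t$ be the numbers of positive and negative answers on its branch. Define the polynomial

$$\varphi_b(z)=\sum_{t\text{ accepting}}(1-z)^{u_t}z^{v_t}.$$

For $z\in[0,1]$, this is the probability that $b\in F(A')$ when $A'$ omits each boy independently with probability $z$. In particular, $\varphi_b(0)$ is the indicator of $b\in F(R_0)$.

Let $\rho=1-\delta/4$. For complex $z$ with $|z|=\rho$,

$$|\varphi_b(z)|\le\sum_t2^{u_t}\rho^{v_t}\le(8/\delta)^J\sum_t(1-\rho)^{u_t}\rho^{v_t}=(8/\delta)^J ,$$

where the sums are over all leaves. For an integer $q$, let $z_i=1-\delta+i\delta/(2q)$ for $i=1,\dots,q$, and put

$$\Pi(z)=\prod_{i=1}^q\frac{\rho(z-z_i)}{\rho^2-z_iz},\qquad \alpha_i=-\frac{\Pi(0)}{z_i\Pi'(z_i)} .$$

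We have $|\Pi(z)|=1$ on $|z|=\rho$, and $|\Pi(0)|=\prod_i(z_i/\rho)\le\rho^q$. By the residue theorem,

$$\Big|\varphi_b(0)-\sum_i\alpha_i\varphi_b(z_i)\Big|=\frac1{2\pi}\Big|\oint_{|z|=\rho}\frac{\varphi_b(z)\Pi(0)}{z\,\Pi(z)}\,dz\Big|\le(8/\delta)^J\rho^q .$$

Choose the smallest $q$ for which the right side is at most $\tau$. Note that $|\alpha_i|\le2(4q/\delta)^q$.

Let $A_i$ keep each member of $A$ independently with probability $(1-z_i)/\delta$, and set

$$\ell_b=\sum_i\alpha_i\mathbf 1[b\in F(A_i)] .$$

Then $\mathrm E\,\ell_b=\sum_i\alpha_i\varphi_b(z_i)$, which proves the first claim.

For the variance, let $f(A')=|Y\cap F(A')|$. By condition 2 of Definition 3.2, $(f(A')-f(A'\setminus\{b'\}))^2$ is at most $J$ times the number of $b\in Y$ whose membership in $F$ changes. By condition 1, at most $J$ choices of $b'\in A'$ change the membership of a given $b$. So (1) gives $\operatorname{Var}f(A_i)\le J^2|Y|$. We may take $B=J^2(\sum_i|\alpha_i|)^2$. □

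## 4. LEARNING THE SHORTLISTS

We now describe the algorithm for known $n$ and weights at most 1, and prove that it loses at most $10\kappa\mu$ in expectation.

### 4.1 The Algorithm

Define the constants

$$\gamma=\kappa^3,\qquad C=3/\kappa,\qquad h=8C/\gamma,\qquad\theta=\gamma/(24C),\qquad T=8hC/\gamma+1,$$

$$\zeta=\gamma\theta/(12T),\qquad\sigma=\kappa^3\zeta/2,\qquad I=\lceil3/(\sigma\kappa)\rceil,\qquad\xi=\kappa^3\zeta/T .$$

Choose $\delta$ and $\tau$, with $1/\delta$ an integer, so that

$$2IT\delta\le\kappa,\qquad 2Th\delta+h\tau+\frac{2\tau+8T\delta/\kappa}{\kappa^2}\le\frac\xi2 . \tag{4}$$

All these numbers and their inverses can be taken to be at most polynomial in $1/\kappa$.

A *rule* maps the edges of a boy, together with a private random number, to a list. The algorithm learns rules in $I$ phases of $T$ rounds each. Every round takes two $\delta$-samples, and the sampled boys receive empty shortlists. After the last phase, each arriving boy receives the union of the lists given by all the rules.

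Consider one phase. Let $H$ be the graph obtained by applying the rules of all earlier phases to the population. The algorithm does not know $H$, but it can find the $H$-edges of any boy who arrives. Let $k\ge1$ bound the total length of the lists given by these rules. Take $J$ and $B$ from Lemmas 3.3 and 3.4, and let $m$ be the smallest positive multiple of $1/\delta$ with

$$\frac h{4\delta m}+\frac{Bh}{4\theta m}\le\frac\xi2 . \tag{5}$$

Of the parameters in use, only $k$, $J$, $B$ and $m$ change from phase to phase.

For $a,a'\in\{\kappa,2\kappa,\dots,1\}$, the *class* $(a,a')$ consists of the edges of $G$ with weight at least $a+a'+3\kappa$. The $\kappa^{-2}$ classes are processed in parallel on the same samples. Each class has its own set of *retired* girls, which is empty at the start of the phase. A round for class $(a,a')$ has three steps.

1. **Proposals.** Give every boy in the population an independent uniform *stamp* in $[0,1]$, and take a $\delta$-sample. Consider all boys, sampled or not, in order of stamps. A girl is *open* until she has received $\delta hm$ proposals from sampled boys in this round, and *closed* afterwards. Each boy proposes to the first $m$ of his neighbors in the class who are open and not retired, or to all of them if there are fewer.

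2. **Counting.** Let $R'$ be the population after Step 1, and define
$$F(A)=\{b\in A:\tilde c_b(H[A])\le a+\kappa\}\qquad\text{for } A\subseteq R'.$$
Take a second $\delta$-sample and compute the numbers $\ell_b$ of Lemma 3.4. For each girl $g$, let $\hat y(g)$ be the sum of $\ell_b$ over the boys in $R'$ who propose to her.

3. **Retirement.** Retire every girl with $\hat y(g)\ge2\theta m$.

Step 1 can be carried out online. The sampled boys receive sorted uniform stamps in their order of arrival, and the algorithm records the stamp at which each girl closes. Any other boy draws his stamp when he arrives. His proposals are then determined by the closing stamps and the retired set. This record is the rule learned in the round, and its lists are the proposals. Step 2 needs only the proposals and $H$-edges of the boys in the second sample.

In the analysis, we regard all stamps of a round as drawn at its start. This does not affect the order of the boys who have not yet arrived.

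### 4.2 Accuracy of the Counts

Condition on the history before the phase, so that $H$ is fixed. Let $R^*$ be the population at the end of the phase, and let $c=c^{H[R^*]}$. For a class $(a,a')$, define

$$U^-=\{b\in R^*:c_b\le a\},\qquad U^+=\{b\in R^*:c_b\le a+2\kappa\},\qquad Q=\{g\in L:c_g\le a'\}.$$

Since $a,a'\ge\kappa$, Lemma 3.1(a) gives

$$|R^*\setminus U^+|+|L\setminus Q|\le2\mu/\kappa . \tag{6}$$

In a given round, let $d^*(g)$, $y^-(g)$ and $y^+(g)$ count the proposals to $g$ from $R^*$, $U^-$ and $U^+$, respectively.

**LEMMA 4.1.** *With probability at least $1-\kappa$, the following holds for every class and round of the phase. There are numbers $e(g)\ge0$ with $\sum_ge(g)\le\zeta m\mu$ such that, for every girl $g$,*

$$d^*(g)\le2hm+e(g), \tag{7}$$

$$d^*(g)\ge hm/2-e(g)\quad\text{if } g \text{ closes}, \tag{8}$$

$$y^-(g)-\theta m-e(g)\le\hat y(g)\le y^+(g)+\theta m+e(g). \tag{9}$$

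PROOF. Fix a class and a round. Let $d(g)$ count all proposals to $g$. Let $s(g)$ count those from the first sample, and let $y(g)$ count those from $F(R')$. Define $e=e_1+e_2+e_3+e_4$, where

* $e_1(g)=(|d(g)-s(g)/\delta|-m)_+$;
* $e_2(g)=d(g)-d^*(g)$;
* $e_3(g)$ counts the proposals to $g$ from boys $b\in R^*$ with $|\tilde c_b(H[R'])-c_b|>\kappa$;
* $e_4(g)=(|\hat y(g)-y(g)|-\theta m)_+$.

We have $s(g)\le\delta hm$, with equality if $g$ closes. Since $h\ge2$, this gives (7) and (8). The thresholds defining $U^-$, $F$ and $U^+$ give $y^--e_3\le y\le y^++e_2+e_3$, and hence (9). It remains to bound the total error.

Condition on the stamps, and reveal membership in the first sample in order of stamps. The proposals of each boy are determined before his membership is revealed. Hence $d(g)-s(g)/\delta$ is a sum of martingale differences, and

$$\mathrm E\,d(g)=\mathrm E\,s(g)/\delta\le hm,\qquad\mathrm E\big(d(g)-s(g)/\delta\big)^2\le\mathrm E\,d(g)/\delta .$$

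Each boy makes at most $m$ proposals. Summing over a vertex cover of $G$, we obtain $\mathrm E\sum_gd(g)\le hm\mu$.

The inequality $(|z|-t)_+\le z^2/(4t)$ now gives

$$\mathrm E\sum_ge_1(g)\le h\mu/(4\delta).$$

Given his proposals, a boy is sampled during the rest of the phase, including this round, with probability at most $2T\delta$. So

$$\mathrm E\sum_ge_2(g)\le2T\delta hm\mu .$$

By Lemma 3.3 and Lemma 3.1(b, c), $\mathrm E\|\tilde c(H[R'])-c\|^2\le(2\tau+8T\delta/\kappa)\mu$. Therefore

$$\mathrm E\sum_ge_3(g)\le(2\tau+8T\delta/\kappa)\,m\mu/\kappa^2 .$$

Finally, condition on Step 1 and apply Lemma 3.4 to the set of boys in $R'$ who propose to $g$. The estimate $\hat y(g)$ of $y(g)$ has bias at most $\tau d(g)$ and variance at most $Bd(g)$. So

$$\mathrm E\sum_ge_4(g)\le\Big(\tau+\frac B{4\theta m}\Big)hm\mu .$$

By (4) and (5), the four bounds sum to at most $\xi m\mu$. Markov's inequality and a union bound over the $T/\kappa^2$ pairs of a class and a round give a failure probability of at most $(T/\kappa^2)\,\xi/\zeta=\kappa$. □

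### 4.3 Progress of a Phase

The next lemma is deterministic. It shows that the proposals reach cheap girls, although the algorithm never tries to identify them.

**LEMMA 4.2.** *Assume the event of Lemma 4.1. Suppose that some class contains a matching $M$ between $U^-$ and $Q$ with $|M|\ge\gamma\mu$. Then the proposals made for this class during the phase contain a matching between $U^+$ and $Q$ of size more than $\zeta\mu$.*

PROOF. Suppose not. By König's theorem, a set $Z$ of at most $\zeta\mu$ vertices meets every proposal from $U^+$ to $Q$. Let $W=L\setminus(Q\setminus Z)$. By (6), $|W|\le C\mu$. We show that every round retires many girls of $W$.

*Few girls outside $W$ are retired.* All proposals from $U^+$ to girls outside $W$ come from boys in $Z$. So in each round, $\sum_{g\notin W}y^+(g)\le\zeta m\mu$. By (9), a girl retired in the round has $y^+(g)+e(g)\ge\theta m$. Hence at most $2T\zeta\mu/\theta$ girls outside $W$ are retired during the whole phase.

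*Few girls outside $W$ close in a given round.* Their proposals from $R^*$ come from boys in $Z$ or in $R^*\setminus U^+$. By (6),

$$\sum_{g\notin W}\big(d^*(g)+e(g)\big)\le(2/\kappa+2\zeta)m\mu\le Cm\mu .$$

By (8), at most $2C\mu/h=\gamma\mu/4$ of them close.

Now fix a round. Discard the edges of $M$ that meet $Z$, and those whose girl is ever retired or closes in this round. Since $\zeta+2T\zeta/\theta\le\gamma/4$, at least $\gamma\mu/2$ edges remain.

Let $gb$ be a remaining edge. The girl $g$ is open and not retired, but by the choice of $Z$, the boy $b$ does not propose to her. He therefore makes exactly $m$ proposals. Again by the choice of $Z$, all of them go to $W$. Thus

$$\sum_{g\in W}y^-(g)\ge\gamma m\mu/2 .$$

Let $\nu$ be the number of girls of $W$ who are newly retired in this round. Each of them has $y^-(g)\le2hm+e(g)$, by (7). Girls retired earlier receive no proposals. Every other girl has $y^-(g)\le3\theta m+e(g)$, by (9). Hence

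$$\gamma m\mu/2\le2hm\nu+3\theta mC\mu+\zeta m\mu\le2hm\nu+\gamma m\mu/4,$$

and so $\nu\ge\gamma\mu/(8h)$. Over $T$ rounds, more than $C\mu\ge|W|$ girls of $W$ are retired, a contradiction. □

Let $H'$ be $H$ together with all proposals of the phase. Call the phase *deficient* if

$$\mathrm{opt}(H[R^*])<\mathrm{opt}(G[R^*])-7\kappa\mu .$$

**LEMMA 4.3.** *If the phase is deficient and the event of Lemma 4.1 holds, then $D(H'[R^*])\ge D(H[R^*])+\sigma\mu$.*

PROOF. Call $w_{gb}-c_g-c_b$ the *surplus* of the edge $gb$. By Lemma 3.1(a), an optimal matching of $G[R^*]$ has total surplus at least $6\kappa\mu$. It has at most $\mu$ edges, each of surplus at most 1. So at least $\kappa\mu$ of its edges have surplus at least $5\kappa$.

For such an edge $gb$, let $a$ and $a'$ be the smallest multiples of $\kappa$ that exceed $c_b$ and $c_g$, respectively. The edge lies in class $(a,a')$ and joins $U^-$ to $Q$. Some class receives at least $\kappa^3\mu=\gamma\mu$ of these edges. By Lemma 4.2, $H'[R^*]$ contains more than $\zeta\mu$ disjoint edges of this class between $U^+$ and $Q$. Each has surplus at least $\kappa$.

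The vector $c'=c^{H'[R^*]}$ covers these edges, so each contributes at least $\kappa^2/2$ to $\|c'-c\|^2$. By Lemma 3.1(b), $D$ increases by at least $\kappa^3\zeta\mu/2=\sigma\mu$. □

### 4.4 Putting Everything Together

**THEOREM 4.4.** *Suppose that $n$ is known and all weights are at most 1. The algorithm of Section 4.1 satisfies*

$$\mathrm E\,\mathrm{opt}(S)\ge\mathrm{opt}(G)-10\kappa\mu .$$

*The length of its lists is bounded by a tower of exponentials of height $\mathrm{poly}(1/\kappa)$.*

PROOF. Let $R_i$ be the population at the start of phase $i$, and let $H_i$ be the graph given by the rules known at that time. Thus $S=H_{I+1}[R_{I+1}]$. Put $D_i=D(H_i[R_i])$, and let $p_i$ be the probability that phase $i$ is deficient. By Lemmas 3.1(c), 4.1 and 4.3,

$$\mathrm E\,D_{i+1}\ge\mathrm E\,D_i-4T\delta\mu+(p_i-\kappa)\sigma\mu .$$

We sum over $i$, using $0\le D_i\le2\mu$ and (4). This gives

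$$\sum_ip_i\le I\kappa+3/\sigma\le2I\kappa .$$

So some phase $i$ has $p_i\le2\kappa$, and for that phase

$$\mathrm E\,\mathrm{opt}(H_i[R_{i+1}])\ge\mathrm E\,\mathrm{opt}(G[R_{i+1}])-9\kappa\mu .$$

The first $i$ phases remove expected weight at most $2iT\delta\mu$ from an optimal matching of $G$. The later phases remove expected weight at most $2(I-i)T\delta\mu$ from an optimal matching of $H_i[R_{i+1}]$, and what remains of that matching lies in $S$. By (4), these two losses sum to at most $\kappa\mu$.

A phase increases the list length from $k$ to at most $k+Tm/\kappa^2$. By Lemmas 3.3 and 3.4, this is at most $\exp(\exp(\mathrm{poly}(k/\kappa)))$. There are $I=\mathrm{poly}(1/\kappa)$ phases. □

## 5. UNKNOWN LENGTH AND ARBITRARY WEIGHTS

Throughout this section, $\eta\le1/4$ and $1/\eta$ is a positive integer.

### 5.1 Unknown Number of Arrivals

**LEMMA 5.1.** *For every $\Lambda\ge1$ there are a constant $K_1=K_1(\eta,\Lambda)$ and an algorithm, not given $n$, whose lists have length at most $K_1$ and which satisfies $\mathrm E\,\mathrm{opt}(S)\ge(1-3\eta)\mathrm{opt}(G)$ whenever all weights lie in $[1/\Lambda,1]$.*

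PROOF. For each integer $t$ of the form $\lceil(1+\eta)^j\rceil$, consider the *window* of arrival positions $\lfloor\eta t\rfloor+1,\dots,t$. Run a separate copy of the algorithm of Theorem 4.4 on each window, with $\kappa\le\eta/(10\Lambda)$. Each boy receives the union of his lists. A position lies in $O(\eta^{-1}\log\eta^{-1})$ windows, so the lists have constant length.

Some window has $n/(1+\eta)\le t\le n$. Its boys form a uniformly random set $A$ of at least $(1-2\eta)n$ boys, and they arrive in uniformly random order. Thus $\mathrm E\,\mathrm{opt}(G[A])\ge(1-2\eta)\mathrm{opt}(G)$. Every matching of $G[A]$ has at most $\Lambda\,\mathrm{opt}(G[A])$ edges. So, given $A$, this copy loses at most $\eta\,\mathrm{opt}(G[A])$ in expectation. □

### 5.2 Arbitrary Weights

We will treat different ranges of weights separately. A boy may have edges in many ranges, so we need a way to shorten the combined lists.

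**LEMMA 5.2.** *Let $H'\subseteq H$ be bipartite graphs with sides $X$ and $Y$, whose weights are powers of $1+\eta$. Suppose that:*

1. *in $H'$, every vertex of $Y$ has at most $k$ edges of any one weight;*
2. *for every edge $e$ of $H$ missing from $H'$, its endpoint in $X$ has at least $k/\eta^3$ edges in $H'$ of weight at least $w_e$.*

*Then $\mathrm{opt}(H)\le(1+4\eta)\mathrm{opt}(H')$.*

PROOF. Let $c$ be a price cover of $H'$ with sum $\mathrm{opt}(H')$. Call an edge $xy$ of $H'$ *paid* if $c_y\ge\eta w_{xy}$. Keep the prices on $Y$, and for $x\in X$ set

$$c'_x=\frac{c_x}{1-\eta}+\frac{\eta^3}k\sum_{xy\text{ paid}}w_{xy}.$$

Consider a missing edge $e$ at $x$, and the edges provided by condition 2. If one of them is not paid, then $c_x\ge(1-\eta)w_e$. Otherwise the second term is at least $w_e$. In both cases $c'_x\ge w_e$, so the new prices cover $H$.

Each paid edge at $y$ has weight at most $c_y/\eta$. By condition 1 and a geometric sum, these edges have total weight at most $2kc_y/\eta^2$. The new prices therefore sum to at most $(1+4\eta)\mathrm{opt}(H')$. □

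We can now prove the main result.

**THEOREM 5.3.** *For every $\varepsilon>0$ there are a constant $K(\varepsilon)$ and a randomized online algorithm with the following guarantee. On every bipartite graph $G$ with positive edge weights, when the boys arrive in uniformly random order, it selects at most $K(\varepsilon)$ edges of each boy on his arrival, and*

$$\mathrm E\,\mathrm{opt}(S)\ge(1-\varepsilon)\,\mathrm{opt}(G).$$

*The algorithm knows only the set of girls in advance, and runs in polynomial time for fixed $\varepsilon$.*

PROOF. Take $\eta\le\varepsilon/17$ and $\beta=1/\eta$. Round every weight down to a power of $1+\eta$, which costs a factor of at most $1+\eta$. Define *scale* $i$ to be the interval $[\beta^i,\beta^{i+1})$. Choose a uniformly random residue modulo $\beta$, and discard the scales with that residue. This costs at most an $\eta$ fraction of the optimum in expectation.

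The remaining scales form *bands* of $\beta-1$ consecutive scales. Run the algorithm of Lemma 5.1 on each band, with rescaled weights and $\Lambda=\beta^{\beta-1}$. The copy for a band is created when its first edge appears, since until then it has seen only isolated boys. Let $S_1$ be the union of the outputs.

Let $M_j$ be an optimal matching in the output for band $j$. The expected total weight of the $M_j$ is at least $1-3\eta$ times the optimum after discarding. Merge these matchings greedily, from heavy bands to light ones. An accepted edge of weight $w$ blocks at most two edges in each lighter band. These have total weight at most $2w\sum_{s\ge1}\beta^{-s}\le4\eta w$. So merging costs a factor of at most $1+4\eta$.

We now apply two filters, both online. First, each girl accepts only her first $K_2=K_1/\eta^3$ edges of $S_1$ of each weight. Second, each boy keeps only the $K=K_2/\eta^3$ heaviest of his accepted edges. In $S_1$ a boy has at most $K_1$ edges of any one weight. So Lemma 5.2 applies to the first filter with $X=L$, and to the second with $X=R$.

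The fraction of the optimum retained in expectation is at least

$$\frac{(1-\eta)(1-3\eta)}{(1+\eta)(1+4\eta)^3}\ge1-17\eta .$$

There are at most $|E|$ nonempty bands, and each copy runs in polynomial time. □

For unweighted graphs, Lemma 5.1 with $\Lambda=1$ already suffices, and the tower has height $\mathrm{poly}(1/\varepsilon)$. For arbitrary weights its height is $(1/\varepsilon)^{O(1/\varepsilon)}$.

Theorem 5.3 also applies to i.i.d. arrivals from an unknown distribution. Conditioned on the multiset of arrivals, their order is uniformly random.

### 5.3 Two Consequences

**COROLLARY 5.4.** *For unweighted bipartite graphs whose boys arrive in uniformly random order, there is a one-pass algorithm that uses $O_\varepsilon(|L|)$ words and outputs a matching of expected size at least $(1-\varepsilon)\mu$.*

PROOF. Use Lemma 5.1 with $\Lambda=1$, and store only the first $K_1/\eta^3$ selected edges of each girl. By Lemma 5.2, this costs a factor of at most $1+4\eta$.

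Only constantly many windows are active at a time. Each has constantly many rules, and a rule takes one stamp and one bit per girl. Sorted uniform stamps can be generated one at a time.

A counting step needs the trimmed graphs $(H[A_i])^\circ$. These have at most $\Delta$ edges per girl and can be maintained as the boys arrive. It also needs the proposals of the sampled boys, together with their memberships in the sets $A_i$. By the proof of Lemma 4.1, the expected number of these proposals over a whole window is at most $C'|L|$, for a constant $C'=C'(\eta)$. We abandon a window if the number exceeds $C'|L|/\eta$. For the window used in the analysis, this loses at most $\eta\mu$ in expectation. Taking $\eta\le\varepsilon/8$ completes the proof. □

**COROLLARY 5.5.** *Consider unweighted online matching with random arrivals and known $n$. For every $\varepsilon>0$ there is an explicit $K$ with the following property. Any algorithm that is $\alpha$-competitive when all boys have degree at most $K$ can be turned, with polynomial overhead, into one that is $(1-\varepsilon)\alpha$-competitive on all graphs.*

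PROOF. Run the algorithm of Theorem 4.4 with $\kappa\le\varepsilon/10$. Conditioned on the samples and all stamps, $S$ is a fixed graph whose boys arrive in uniformly random order. Give these boys and their lists to the assumed algorithm. □

## 6. LIMITS OF SHORTLISTS

Both results of this section concern unweighted graphs. They hold for randomized algorithms that know $n$ and have unlimited time and memory.

### 6.1 Adversarial Arrivals

**THEOREM 6.1.** *If an adversary orders the boys, then for every constant $K$, no algorithm with lists of length $K$ has a ratio above $1-1/e$.*

PROOF. Fix $k,d\ge2$. The girls are the $k\times d$ matrices over $\mathbb Z_k$, and $N=|L|$. Choose $i_1,\dots,i_k$ independently and uniformly from $\{1,\dots,d\}$. Let $L_j$ be the set of matrices $x$ with $x_{s,i_s}\ne0$ for all $s\le j$.

In stage $j=1,\dots,k$, one boy arrives for each $x\in L_{j-1}$ whose $j$th row sums to zero, in lexicographic order. He is adjacent to $x$, and to every matrix obtained from $x$ by changing one entry of row $j$. In a last stage, each girl of $L_k$ receives a boy adjacent only to her.

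Setting entry $(j,i_j)$ to zero maps the boys of stage $j$ bijectively onto $L_{j-1}\setminus L_j$. So the graph has a perfect matching, and the first $k$ stages contain $N-|L_k|$ boys.

Call a boy of stage $j\le k$ *trapped* if his matrix lies in $L_k$. Each stage has $N(1-1/k)^k/k$ trapped boys. Call a boy of stage $j$ *lucky* if he lists a girl who differs from his matrix in entry $(j,i_j)$. The lists of stage $j$ are independent of $i_j$. So the expected total number of lucky boys is at most $NK/d$.

A trapped boy who is not lucky lists only girls of $L_k$. Hence $S$ is covered by $L_k$, the lucky boys, and the boys of the first $k$ stages who are not trapped. This gives

$$\mathrm E\,\mathrm{opt}(S)\le N\big(1-(1-1/k)^k+K/d\big).$$

Letting $k$ and $d$ grow proves the theorem. □

### 6.2 The Length of the Lists

We use Ruzsa–Szemerédi graphs [10, 11]; see also [14, Theorem 7]. For arbitrarily large $N$, there is a bipartite graph $G_0$ with $N$ vertices on each side whose edges are partitioned into $t=N^{\Omega(1/\log\log N)}$ induced matchings $M_1,\dots,M_t$, each of size at least $N/4$. Following the idea of [2], we hide which of these matchings is needed.

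**THEOREM 6.2.** *For arbitrarily small $\varepsilon>0$, every algorithm that achieves ratio $1-\varepsilon$ under random arrivals needs lists of length $2^{\Omega(1/(\varepsilon\log(1/\varepsilon)))}$.*

PROOF. Let $k=\lceil3\log_2(20N)\rceil$. A *chain* has girls $g_0,\dots,g_k$ and $k$ boys, the $j$th of whom is adjacent to $g_{j-1}$ and $g_j$. A chain is *blocked* if it has one further boy, adjacent only to $g_k$.

Choose $i$ uniformly from $\{1,\dots,t\}$. Give every vertex $v$ of $G_0$ a primary chain and a disconnected spare chain, exactly one of which is blocked:

* If $v$ is a girl, she is the girl $g_0$ of her primary chain. This chain is blocked when $M_i$ does not meet her.
* If $v$ is a boy, he is adjacent to the girl $g_0$ of his primary chain. This chain is blocked when $M_i$ meets him.

All new vertices receive uniformly random names. There are $n=(4k+3)N$ boys. All of them can be matched, using $M_i$ and the chains.

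Call a boy of $M_i$ *stranded* if he does not list his edge of $M_i$. Since $M_i$ is induced, a stranded boy lists only girls of blocked chains. These chains contain as many boys as girls, and their boys have no other neighbors. So $n-\mathrm{opt}(S)$ is at least the number of stranded boys.

Generate the order by independent uniform arrival times in $[0,1]$. Call a boy *early* if his time is below $1/2$, and *late* otherwise. Let $\mathcal E$ be the event that for every $v$ there is a position $j$ at which both chains of $v$ have a late boy. This event is independent of $i$ and of the times of the boys of $G_0$. Also,

$$\Pr[\mathcal E]\ge1-2N(3/4)^k\ge9/10 .$$

On $\mathcal E$, take the first such position $j$ for a vertex $v$. Exchange the parts of the two chains from $g_j$ onward, together with their names and times. This is a measure-preserving bijection that moves the blocking boy to the other chain. It changes the edges of no early boy. Hence, conditioned on $\mathcal E$, the sequence of early arrivals and their lists are independent of $i$.

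Conditioned on $\mathcal E$, at least $N/8$ boys of $M_i$ are early in expectation. The early boys list at most $KN$ edges of $G_0$, and so at most $KN/t$ edges of $M_i$ in expectation. If $K\le t/100$, then

$$n-\mathrm E\,\mathrm{opt}(S)\ge\frac9{10}\Big(\frac N8-\frac N{100}\Big)>\frac N{10}.$$

So ratio $1-\varepsilon$ with $\varepsilon=1/(10(4k+3))$ requires $K>t/100$. Since $\log N=\Theta(1/\varepsilon)$, the theorem follows. □

We do not know whether $K(\varepsilon)$ can be made elementary, or what the best ratio is for $K=2$. For $K=1$, Corollary 5.5 shows that it is enough to learn how to choose among boundedly many candidates.

## 7. REFERENCES

[1] S. Agrawal, M. Shadravan, and C. Stein. Submodular secretary problem with shortlists. In *ITCS*, 2019.

[2] S. Assadi and S. Behnezhad. Beating two-thirds for random-order streaming matching. In *ICALP*, 2021.

[3] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2(1):183–202, 2009.

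[4] S. Behnezhad, M. Derakhshan, and M. Hajiaghayi. Stochastic matching with few queries: $(1-\varepsilon)$ approximation. In *STOC*, 2020.

[5] A. Bernstein. Improved bounds for matching in random-order streams. In *ICALP*, 2020.

[6] F. Chierichetti, M. Giacchini, A. Panconesi, and A. Vattani. A new impossibility result for online bipartite matching problems. In *ICALP*, 2025.

[7] N. R. Devanur and T. P. Hayes. The adwords problem: Online keyword matching with budgeted bidders under random permutations. In *EC*, 2009.

[8] P. Dütting, M. Feldman, and M. Molina. Optimal online stochastic matching. arXiv:2610.19866, 2026.

[9] A. Farhadi, M. Hajiaghayi, and M. Mahdavi. Maximum-weight matching in random-order streams: A one-pass $(1-\epsilon)$-approximation. arXiv:2611.17248, 2026.

[10] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky. Monotonicity testing over general poset domains. In *STOC*, 2002.

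[11] A. Goel, M. Kapralov, and S. Khanna. On the communication and streaming complexity of maximum bipartite matching. In *SODA*, 2012.

[12] I. J. Good and G. H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 43:45–63, 1956.

[13] M. Gupta and R. Peng. Fully dynamic $(1+\epsilon)$-approximate matchings. In *FOCS*, 2013.

[14] M. Kapralov. Better bounds for matchings in the streaming model. In *SODA*, 2013. Theorem numbers refer to arXiv:1206.2269.

[15] C. Karande, A. Mehta, and P. Tripathi. Online bipartite matching with unknown distributions. In *STOC*, 2011.

[16] R. M. Karp, U. V. Vazirani, and V. V. Vazirani. An optimal algorithm for on-line bipartite matching. In *STOC*, 1990.

[17] F. Kuhn, T. Moscibroda, and R. Wattenhofer. The price of being near-sighted. In *SODA*, 2006.

[18] M. Mahdian and Q. Yan. Online bipartite matching with random arrivals: An approach based on strongly factor-revealing LPs. In *STOC*, 2011.

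[19] A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. In *FOCS*, 2013.

[20] B. Peng and Z. G. Tang. Revisiting Ranking for online bipartite matching with random arrivals: The primal-dual analysis. arXiv:2503.04196, 2025.

[21] S. Solomon. Local algorithms for bounded degree sparsifiers in sparse graphs. In *ITCS*, 2018.
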